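\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\def\A{\mathbf{A}}\def\G{\mathbf{G}}\def\H{\mathbf{H}}\def\W{\mathbf{W}}
\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\z{\mathbf{z}}\def\v{\mathbf{v}}
\def\w{\mathbf{w}}\def\e{\mathbf{e}}\def\b{\mathbf{b}}\def\d{\mathbf{d}}
\def\TT{\boldsymbol{\Theta}}
\def\C{\mathbb{C}}\def\Z{\mathbb{Z}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}

\begin{document}

\title{Uniform Separation of Two Sparse Spectra under Order-Preserving Random Subsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of an $s$-sparse signal $\x^\star$ and a $k$-sparse corruption $\z^\star$ from $\y=\A\x^\star+\H\z^\star+\w$. Here $\A$ consists of $m\le n/2$ random rows of an $n$-point transform, kept in their natural order, and $\H$ is the $m$-point transform of the same kind. The two matrices share the constant column and have other nearly equal columns, so the restricted isometry property is unavailable. We determine, up to logarithms, when the two components can be separated nevertheless. For the Fourier transform, the usual penalized $l_1$ program fails already at $s=k=1$, for every penalty parameter. However, an explicit weighted $l_1$ program recovers all sparse pairs exactly, up to the shared constant, once $m\gtrsim(s+k)\log^4n$. The best possible noise amplification at frequency $\ell$ is $1+\sqrt{m(s+k)}/|\ell|$, up to a factor $\log^2n$. For the Hadamard transform, the threshold for identifiability is instead $m\approx sk$. The stability bound rests on an uncertainty principle valid for any two dictionaries: with high probability, every vector that is both $s$-sparse in $\A$ and $k$-sparse in $\H$ is a step function with $O((s+k)\log n)$ jumps.
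\end{abstract}

\section{Introduction}
A vector in $\C^n$ with $s$ nonzero entries can be recovered by $l_1$ minimization from $s\log^{O(1)}n$ random rows of a Fourier or Hadamard matrix \cite{CT,RV,FR}. In corrupted compressed sensing, the data contain a second sparse component of arbitrary size:
\begin{equation}\label{eq:model}
\y=\A\x^\star+\H\z^\star+\w,\qquad \|\w\|_2\le\varepsilon .
\end{equation}
The customary decoder \cite{Li,NT,ABJN} is
\begin{equation}\label{eq:pen}
\min_{\x,\z}\ \|\x\|_1+\lambda\|\z\|_1\quad\text{s.t.}\quad\|\y-\A\x-\H\z\|_2\le\varepsilon .
\end{equation}
Zhang, Gan, Ling and Sun \cite{ZGLS} proposed the case in which $\A$ is a randomly subsampled unitary matrix $\G$, and $\H$ is a unitary matrix with small entries. A Fourier matrix $\H$ models narrow-band interference. In their experiments on this model, both $\G$ and $\H$ are Hadamard matrices.

This model has an unusual feature. The rows of $\G$ are indexed by time, whereas the rows of $\H$ are indexed by the position of a sample in the list of samples. The order of that list therefore matters. We keep the natural order, so the $j$-th sample is taken near time $jn/m$. If $\G$ and $\H$ are transforms of the same kind, the slowly varying columns of $\A$ and $\H$ then nearly coincide, and the constant columns coincide exactly. What distinguishes the two components at low frequencies is only the irregularity of the gaps between samples.

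We ask whether this irregularity suffices to separate them, uniformly over all sparse pairs. The answer depends on the transform.
\begin{itemize}
\item For the Fourier transform it suffices up to $s+k\sim m/\log^4n$. Program \eqref{eq:pen} fails, but it succeeds once frequency $\ell$ is given the weight $\min(1,|\ell|/m)$ (Theorem \ref{thm:fourier}).
\item The price is paid in stability. The optimal error at frequency $\ell$ is $\varepsilon(1+\sqrt{m(s+k)}/|\ell|)$, up to a factor $\log^2n$ (Theorem \ref{thm:stable} and Proposition \ref{prop:lower}).
\item For the Hadamard transform it suffices when $sk\ll m/\log^8n$, and no decoder succeeds when $sk\gg m$ (Theorem \ref{thm:had}).
\end{itemize}
Thus two transforms with the same coherence tolerate sparsity levels $s=k$ of about $m$ and about $\sqrt m$, respectively.

\subsection{Potential Applications}
The model describes a disturbance that enters after a random sampler and follows the sample counter. For example, suppose that the samples of a multitone signal are handed in rotation to $k$ converters with unknown offsets, where $k$ divides $m$. The offset pattern is then $k$-sparse in the $m$-point Fourier basis. Similarly, if the samples are buffered and sent at a constant rate over an analog link, then tones on the link are tones in the sample index. Our results show that such disturbances can be removed without scrambling the samples, even at the frequencies occupied by the signal.

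\subsection{Notations and Organization of the paper}
We write $[n]=\{0,\dots,n-1\}$, $e(\xi)=\exp(2\pi\mathrm i\xi)$ and $L=\log^4n$. We often use $4|\xi|\le|e(\xi)-1|\le2\pi|\xi|$ for $|\xi|\le1/2$. The standard basis vectors are $\e_\ell$, and $\sigma_r(\v)_1$ is the $l_1$ distance from $\v$ to the $r$-sparse vectors. Functions on $[n]$ or $[m]$ are extended periodically, and their norms are unnormalized sums over one period. We put $\Delta_df(j)=f(j+d)-f(j)$ and $\Delta=\Delta_1$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants.

Section \ref{sec:prelim} fixes the model and collects standard tools. Section \ref{sec:main} states the results, proves the recovery theorem and discusses earlier work. Section \ref{sec:concl} concludes. The remaining proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Order-preserving subsampling}
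Throughout, $4\le m\le n/2$, $p=m/n$, and $\Omega=\{t_0<\dots<t_{m-1}\}$ is a uniformly random $m$-subset of $[n]$. Bernoulli sampling, which is used in \cite{ZGLS}, reduces to this by conditioning on the number of samples. Given $\G\in\C^{n\times n}$ and $\H\in\C^{m\times m}$, the $j$-th row of $\A$ is $\sqrt{n/m}$ times row $t_j$ of $\G$, and $\TT=[\A,\ \H]$. To a pair $\v=(\x,\z)$ we attach the functions
\[
g=\sqrt n\,\G\x,\qquad h=\sqrt m\,\H\z,\qquad u=\sqrt m\,\TT\v,\qquad\text{so that}\quad u(j)=g(t_j)+h(j).
\]
The counting function is $\nu(t)=|\Omega\cap[0,t)|$, so $\nu(t_j)=j$. We extend $\Omega$ periodically, with $t_{j+m}=t_j+n$ and $\nu(t+n)=\nu(t)+m$.

For the \emph{Fourier pair},
\[
g(t)=\sum_{-n/2<\ell\le n/2}x_\ell\, e(\ell t/n),\qquad h(j)=\sum_{-m/2<\ell\le m/2}z_\ell\, e(\ell j/m).
\]
For the \emph{Hadamard pair}, $n$ and $m$ are powers of two, $g=\sum_{\ell\in[n]}x_\ell\chi_\ell$ and $h=\sum_{\ell\in[m]}z_\ell\chi_\ell$. Here $\chi_\ell(t)=(-1)^{\langle\ell,t\rangle}$ is the Walsh function defined by the inner product of the binary digits.

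For both pairs $\A\e_0=\H\e_0$. Hence only the sum $x_0+z_0$ of the constant terms can be determined, and the joint restricted isometry property (RIP) of $\TT$ fails at $s=k=1$. In particular, \cite[Theorem III.3]{ZGLS}, which asserts this property for all bounded $\G$ and $\H$, needs a further hypothesis. Its proof treats the product of $\H^*$ and the sampling operator as fixed, although this product depends on the random selectors. We do not use that theorem.

\subsection{Recovery Condition}
For a diagonal matrix $\W$ of nonnegative weights, consider the convex program
\begin{equation}\label{eq:wl1}
\min_{\v}\ \|\W\v\|_1\quad\text{s.t.}\quad\|\y-\TT\v\|_2\le\varepsilon .
\end{equation}
We replace the RIP by the following form of the robust null space property \cite[Chapter 4]{FR}.

\begin{lemma}\label{lem:nsp}
Suppose $\|\W\v\|_2\le\kappa\|\TT\v\|_2+\|\W\v\|_1/(4\sqrt r)$ for all $\v$. If $\v^\star=(\x^\star,\z^\star)$ obeys \eqref{eq:model}, then every solution $\hat\v$ of \eqref{eq:wl1} satisfies $\|\W(\hat\v-\v^\star)\|_2\le4\kappa\varepsilon+\sigma_r(\W\v^\star)_1/\sqrt r$.
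\end{lemma}
\begin{proof}
Put $\d=\W(\hat\v-\v^\star)$ and $\sigma=\sigma_r(\W\v^\star)_1$, and let $T$ index the $r$ largest entries of $\W\v^\star$. Minimality gives $\|\d_{T^c}\|_1\le\|\d_T\|_1+2\sigma$, so $\|\d\|_1\le2\sqrt r\|\d\|_2+2\sigma$. Hence $\|\d\|_2\le2\kappa\varepsilon+\|\d\|_2/2+\sigma/(2\sqrt r)$.
\end{proof}

\subsection{Probabilistic tools}
In the \emph{Bernoulli model}, each nonnegative integer is selected independently with probability $p$, and $t_j$ and $\nu$ are defined from the selected set. With $t_{-1}=-1$, the gaps $t_j-t_{j-1}$ are independent geometric variables of mean $1/p$ and variance $(1-p)/p^2$.

The probability that exactly $m$ points of $[n]$ are selected is at least $1/(n+1)$, because $m$ is the most likely count. Given this event, the selected points of $[n]$ have the law of $\Omega$. A statement that fails with probability at most $n^{-10}$ in the Bernoulli model therefore fails with probability at most $n^{-8}$ for $\Omega$. We then say that it holds \emph{with high probability}. No proof intersects more than $n^3$ such events. All filtrations, and all expectations conditioned on them, refer to the Bernoulli model.

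We use three further facts.
\begin{itemize}
\item[(F1)] An integer random variable with a log-concave mass function and standard deviation $\sigma$ has all masses at most $2/\sqrt{1+4\sigma^2}\le1/\sigma$ \cite[Theorem 1.1]{BMM}. Hypergeometric variables and sums of independent geometric variables are log-concave.
\item[(F2)] The $i$-th smallest element of a uniform $M$-subset of $\{1,\dots,N\}$ is log-concave, with mean $i\frac{N+1}{M+1}$ and variance $\frac{i(M+1-i)(N+1)(N-M)}{(M+1)^2(M+2)}$.
\item[(F3)] A fixed set of $a$ points of $[n]$ misses $\Omega$ with probability at most $(1-p)^a$.
\end{itemize}

\section{Main Results}\label{sec:main}
We first prove exact recovery for the Fourier pair and then determine its optimal stability. The Hadamard pair and the comparison with earlier work follow.

\subsection{Exact recovery for the Fourier pair}
Let $\W$ multiply both $x_\ell$ and $z_\ell$ by $\min(1,|\ell|/m)$.

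\begin{theorem}\label{thm:fourier}
For the Fourier pair, with probability at least $1-n^{-5}$,
\begin{equation}\label{eq:main}
\|\W\v\|_2\le C\|\TT\v\|_2+C\frac{\log^2n}{\sqrt m}\|\W\v\|_1\qquad\text{for all }\v\in\C^{n+m}.
\end{equation}
On this event, for every $r$ with $m\ge C'r\log^4n$, every $\v^\star$ and every $\|\w\|_2\le\varepsilon$, each solution of \eqref{eq:wl1} satisfies
\[
\|\W(\hat\v-\v^\star)\|_2\le4C\varepsilon+\frac{\sigma_r(\W\v^\star)_1}{\sqrt r}.
\]
In particular, if $\varepsilon=0$ and $\|\x^\star\|_0+\|\z^\star\|_0\le r$, then \eqref{eq:wl1} returns $x_0^\star+z_0^\star$ and all $x^\star_\ell,z^\star_\ell$ with $\ell\ne0$ exactly.
\end{theorem}

The proof looks at differences of consecutive samples. These are dependent, since the index of a sample depends on all earlier selections. The next lemma, proved in Appendix \ref{app:adapted}, handles this dependence.

\begin{lemma}\label{lem:adapted}
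Let $\mathcal X\subset\C^N$ be a deterministic set of row vectors with entries of modulus at most $1$. Let $X_1,\dots,X_T\in\mathcal X$ be adapted to a filtration $(\mathcal F_i)$, where $N,T,|\mathcal X|\le n^4$. Put
\[
S(\v)=\sum_i|X_i\v|^2,\qquad V(\v)=\sum_i\E\big[|X_i\v|^2\,\big|\,\mathcal F_{i-1}\big].
\]
With probability at least $1-n^{-10}$, all $\v\in\C^N$ satisfy
\[
S(\v)\le3V(\v)+CL\|\v\|_1^2\qquad\text{and}\qquad V(\v)\le3S(\v)+CL\|\v\|_1^2 .
\]
\end{lemma}

For instance, take the rows of $\sqrt n\,\G$, each multiplied by its selector. For either pair we obtain the familiar bound
\begin{equation}\label{eq:upper}
\sum_{j\in[m]}|g(t_j)|^2\le3m\|\x\|_2^2+CL\|\x\|_1^2\qquad\text{for all }\x,
\end{equation}
with high probability.

The second ingredient says that a fixed number cannot cancel a random increment. For an interval $I$ of integers, let $\Gamma_I(g)$ be the mean of $|g(t')-g(t)|^2$ over the pairs $t<t'$ in $I$. It is at least twice the variance of $g$ under the uniform law on $I$.

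\begin{lemma}\label{lem:triple}
Let $|I|\ge3$ and $\zeta\in\C$, and let $M$ be the mean of $|g(t')-g(t)+\zeta|^2$ over the pairs $t<t'$ in $I$. Then $\Gamma_I(g)+|\zeta|^2\le25M$.
\end{lemma}
\begin{proof}
Put $f(t,t')=g(t')-g(t)+\zeta$. For $t<t'<t''$ we have $\zeta=f(t,t')+f(t',t'')-f(t,t'')$. Every pair lies in the same number of triples, so Cauchy--Schwarz and averaging give $|\zeta|^2\le9M$. Then $\sqrt{\Gamma_I(g)}\le\sqrt M+|\zeta|\le4\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fourier}]
\emph{Step 1. Cells containing two samples.} Let $q=\lceil2/p\rceil$, so that $4\le q\le2.5/p$. Consider the cells $I_i=[iq,(i+1)q)$ for $0\le i<T=\lfloor n/q\rfloor$, and note that $T\ge m/5$. Reveal the cells from left to right. If the selected points of $I_i$ are exactly $t<t'$, define the row $X_i$ by
\[
X_i\W\v=g(t')-g(t)+\Delta h(\nu(iq)),
\]
with zero entries at the two zero frequencies. Otherwise let $X_i=0$. We have $|e(\ell t'/n)-e(\ell t/n)|\le\min(2,5\pi|\ell|/m)$ and $|e(\ell/m)-1|\le2\pi|\ell|/m$. So the entries of $X_i$ are bounded by $16$. The rows take at most $n^3+1$ values, and Lemma \ref{lem:adapted} applies to $X_i/16$.

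The index $\nu(iq)$ is known before $I_i$ is revealed. With probability at least $c$ the cell contains exactly two points, and they then form a uniform pair. Lemma \ref{lem:triple} gives
\[
V(\W\v)\gtrsim\sum_{i<T}\big(\Gamma_{I_i}(g)+|\Delta h(\nu(iq))|^2\big).
\]
On the other hand, a cell with two points has $X_i\W\v=\Delta u(\nu(iq))$, and different such cells have different indices $\nu(iq)$. Hence $S(\W\v)\le4\|u\|_2^2$. With high probability, therefore, the case $a=0$ of
\begin{equation}\label{eq:cells}
\sum_{i<T}\big(\Gamma_{a+I_i}(g)+|\Delta h(\nu(a+iq))|^2\big)\lesssim\|u\|_2^2+L\|\W\v\|_1^2
\end{equation}
holds for all $\v$.

\emph{Step 2. Averaging over rotations.} The rotated set $\Omega-a$ is also uniform. Apply Step 1 to it and to the functions $g(\cdot+a)$ and $h(\cdot+\nu(a))$. The coefficients change only by phases, and $u$ is shifted cyclically. Thus \eqref{eq:cells} holds for each $a\in[n]$ with high probability. Averaging over $a$ gives
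\begin{equation}\label{eq:avg}
p\sum_{a\in[n]}\Gamma_{[a,a+q)}(g)+p\sum_{t\in[n]}|\Delta h(\nu(t))|^2\lesssim\|u\|_2^2+L\|\W\v\|_1^2 .
\end{equation}

\emph{Step 3. Passing to coefficients.} By Parseval's identity, the first term in \eqref{eq:avg} equals $m\sum_\ell\gamma_\ell|x_\ell|^2$, where $\gamma_\ell=\Gamma_{[0,q)}(e(\ell\,\cdot/n))$. If $|\ell|\ge n/q$, the mean of $e(\ell t/n)$ over $[0,q)$ has modulus at most $n/(2q|\ell|)\le1/2$, so $\gamma_\ell\ge3/2$. If $|\ell|<n/q$, consider the pairs with $q/4\le t'-t\le q/2$. They form a fixed fraction of all pairs, and their increments have modulus at least $q|\ell|/n\ge2|\ell|/m$. In both cases $\gamma_\ell\gtrsim\min(1,|\ell|/m)^2$.

For the second term, reveal one point at a time. Apply Lemma \ref{lem:adapted} to the rows given by $X_t\W\v=\mathbf 1\{t\text{ selected}\}\,\Delta h(\nu(t))$, whose entries are bounded by $2\pi$. With high probability,
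\[
16m\sum_\ell\frac{\ell^2}{m^2}|z_\ell|^2\le\|\Delta h\|_2^2\le3p\sum_{t\in[n]}|\Delta h(\nu(t))|^2+CL\|\W\v\|_1^2 .
\]
So \eqref{eq:avg} yields $m\|\W\v\|_2^2\lesssim m\|\TT\v\|_2^2+L\|\W\v\|_1^2$, which is \eqref{eq:main}. Lemma \ref{lem:nsp} gives the error bound. In the exact case, $\hat\v-\v^\star$ is a null vector of $\TT$ supported on the zero frequencies, so its two entries sum to zero.
\end{proof}

The weights depend neither on $s$ and $k$ nor on $\Omega$. Since $s+k$ coefficients are to be determined, the number of samples is optimal up to the factor $\log^4n$. Some restriction such as $m\le n/2$ is needed, because $\A=\H$ when $m=n$.

\subsection{Optimal stability}
The following proposition is proved in Appendix \ref{app:lower}. It shows that the weights cannot be dropped, and that low frequencies are inherently sensitive to noise.

\begin{prop}\label{prop:lower}
Consider the Fourier pair.
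\begin{itemize}
\item[(a)] Let $1\le r\le m$ and $0<|\ell|<m/2$. There are $r$-sparse vectors $\z$ and $\x$, depending on $\Omega$, with
\[
\E\|\A\e_\ell-\H\z\|_2^2+\E\|\A\x-\H\e_\ell\|_2^2\le\frac{C\ell^2}{mr}.
\]
\item[(b)] With probability at least $1-C\log m/\sqrt m$, there is a pair $(\x^\star,\z^\star)$, with both vectors supported on the frequency $1$, that does not minimize the noiseless program \eqref{eq:pen} for any $\lambda>0$.
\end{itemize}
\end{prop}

If $\|\TT\v\|_2\le\delta$, then both $\pm\varepsilon\v/\delta$ are consistent with $\y=0$. Apply this to the vectors in (a), using Markov's inequality, and also to single columns of $\TT$. For each $\ell\neq0$, with probability at least $0.9$, every decoder then has worst-case error at least
\begin{equation}\label{eq:minimax}
c\,\varepsilon\big(1+\sqrt{mr}/|\ell|\big)
\end{equation}
in $x_\ell$, and likewise in $z_\ell$, over the $(r+1)$-sparse pairs.

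Theorem \ref{thm:fourier} gives the error $C\varepsilon\max(1,m/|\ell|)$. This matches \eqref{eq:minimax} up to $\log^2n$ when $r\sim m/\log^4n$. For small $r$ and low frequencies it is larger by a factor of about $\sqrt{m/r}$. The next theorem shows that \eqref{eq:minimax} is the correct order throughout this range of $r$.

\begin{theorem}\label{thm:stable}
For the Fourier pair, the following holds with probability at least $1-n^{-5}$. If $m\ge C'r\log^4n$, then every $r$-sparse $\v=(\x,\z)$ satisfies, at every nonzero frequency,
\[
|x_\ell|,\ |z_\ell|\le C\log^2n\,\Big(1+\frac{\sqrt{mr}}{|\ell|}\Big)\|\TT\v\|_2 .
\]
\end{theorem}

Applied with $2r$ in place of $r$, the theorem shows that any $r$-sparse pair fitting the data to within $\varepsilon$ attains \eqref{eq:minimax} up to a factor $C\log^2n$. We deduce it from an uncertainty principle that needs neither orthogonality nor incoherence.

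\begin{theorem}\label{thm:jumps}
Let $\G\in\C^{n\times n}$ and $\H\in\C^{m\times m}$ be arbitrary deterministic matrices. With probability at least $1-n^{-8}$, the following hold for all $r\ge1$ and all $r$-sparse $\v$.
\begin{itemize}
\item[(a)] $\|\Delta h\|_0\le C(\|u\|_0+r\log n)$. In particular, if $\A\x=-\H\z$, then this vector has at most $Cr\log n$ jumps.
\item[(b)] With $\eta=\|u\|_2+\|\Delta h\|_2$, there is a function $\bar h$ on $[m]$ such that
\[
\|h-\bar h\|_1\le C\eta\sqrt m\log n,\qquad\|\Delta\bar h\|_1\le C\eta\sqrt r\log^{3/2}n .
\]
\end{itemize}
\end{theorem}

Part (a) is sharp up to the logarithm. If $\G$ and $\H$ are the lower triangular all-ones matrices, then a vector with $r$ jumps is $(r+1)$-sparse in both $\A$ and $\H$. Part (b) should be compared with the trivial bound $\|\Delta h\|_1\le\eta\sqrt m$. Both theorems are proved in Appendix \ref{app:jumps}.

\subsection{The Hadamard pair}
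Sparse Walsh expansions include step functions with few jumps, which are the exceptions allowed by Theorem \ref{thm:jumps}(a). This changes the threshold.

\begin{theorem}\label{thm:had}
Consider the Hadamard pair, and let $1\le s\le n$ and $1\le k\le m$.
\begin{itemize}
\item[(a)] With probability at least $1-C\log^4n\,\sqrt{sk/m}$, every solution of $\A\x+\H\z=0$ with $\|\x\|_0\le s$ and $\|\z\|_0\le k$ is a multiple of $(\e_0,-\e_0)$.
\item[(b)] If $s$ and $k$ are powers of two, then with probability at least $1-m/(sk)$ there is such a solution with $\x\ne0$ and $x_0=0$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:had}. Part (a), applied with $2s$ and $2k$, shows that noiseless data determine all sparse pairs up to the shared constant when $sk\ll m/\log^8n$. By part (b), when $sk\gg m$ some sparse signal of mean zero is indistinguishable from a pure corruption.

\subsection{Comparison with related literature}
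\subsubsection{Separation of two sparse components}
Deterministic guarantees \cite{DH,SKPB} require a small mutual coherence between the two dictionaries. For the Fourier pair it is typically $1-O(1/m)$ even after the constants are removed, by Proposition \ref{prop:lower}(a) with $r=\ell=1$. General corruption bases can be handled when the sensing matrix is Gaussian or the bases are randomly rotated \cite{LDB,MT}. The results for sampled orthonormal systems in \cite{Li,NT,ABJN} concern $\H=\mathbf I$, where the order of the rows plays no role. The model is taken from \cite{ZGLS}, which is the closest work. We know of no earlier valid uniform guarantee for either of our two pairs.

Weights that grow with frequency were used by Rauhut and Ward \cite{RW} to promote smoothness, together with a weighted notion of sparsity. Here they normalize the columns of the differenced matrix, and sparsity is plain cardinality.

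\subsubsection{Sampling bounded rows}
For independent rows, estimates like Lemma \ref{lem:adapted} go back to \cite{CT,RV}, and fewer logarithms are now known to suffice \cite{BDJR,BIK}. Our proof combines Maurey's empirical method, as used in \cite{RV}, with the exponential supermartingale of Bercu and Touati \cite{BT}. Quadratic forms in dependent variables are treated in a different setting in \cite{BGSW}.

\subsubsection{Ordered samples}
Kumar \cite{Kumar} uses the closeness of order statistics to a regular grid to estimate a bandlimited function from samples at unknown locations. See also \cite{HC} for ordered samples with unknown labels. In our problem the locations are known, and the same closeness is the obstruction. The proof of Theorem \ref{thm:jumps} uses the fact that about $d^2$ random gaps conceal a shift by $d$ positions. This idea is familiar from lower bounds for trace reconstruction \cite{BKKM}.

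\section{Conclusion}\label{sec:concl}
The gaps of a random sampler carry enough information to separate a sparse Fourier spectrum in time from a sparse Fourier spectrum in the sample index. A convex program does so from a nearly linear number of samples, and we have determined the optimal noise amplification at every frequency up to logarithms. For Hadamard matrices, the required number of samples is instead the product of the two sparsity levels, again up to logarithms.

We have not optimized the logarithms, and two algorithmic questions remain open. The decoder that attains \eqref{eq:minimax} for small $r$ searches over supports, and Theorem \ref{thm:had}(a) gives uniqueness without an efficient decoder.

\appendices
\section{Proof of Lemma \ref{lem:adapted}}\label{app:adapted}
We may assume $\|\v\|_1=1$. Then $\v$ is the mean of a random vector with values in $\{\pm2\e_\ell,\pm2\mathrm i\e_\ell\}$. Let $K=\lceil4\log_2n\rceil$ and $1\le a\le K$. By Hoeffding's inequality and a union bound over $\mathcal X$, some average $\v_a$ of $\lceil C4^a\log n\rceil$ such values satisfies $|X(\v-\v_a)|\le2^{-a}$ for all $X\in\mathcal X$. The vector $\v_a$ lies in a deterministic set of size $\exp(C4^a\log^2n)$. Put $\v_0=0$ and
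\[
f_a(X)=(|X\v_a|-2^{-a})_+,\qquad\text{so that}\qquad |X\v|-2^{1-a}\le f_a(X)\le|X\v|\quad(0\le a\le K).
\]

Fix $a\ge1$ and let $Y_i=f_a(X_i)^2-f_{a-1}(X_i)^2$. These variables depend on $\v$ only through $(\v_{a-1},\v_a)$, and $|Y_i|\le2^{3-a}|X_i\v|$. Write $\E_{i-1}$ for expectation given $\mathcal F_{i-1}$. Since $\exp(y-y^2/2)\le1+y+y^2/2$ for real $y$, we have, for every real $\mu$,
\[
\E\exp\sum_i\Big(\mu(Y_i-\E_{i-1}Y_i)-\frac{\mu^2}2(Y_i^2+\E_{i-1}Y_i^2)\Big)\le1 .
\]
Take $\mu=\pm4^a/(64K)$. Apply Markov's inequality and a union bound over the sign, the level $a$ and the possible pairs $(\v_{a-1},\v_a)$. With probability at least $1-n^{-10}$, for all $\v$ and $a$,
\[
\Big|\sum_i(Y_i-\E_{i-1}Y_i)\Big|\le\frac{|\mu|}2\sum_i(Y_i^2+\E_{i-1}Y_i^2)+\frac{C4^a\log^2n}{|\mu|}\le\frac{S(\v)+V(\v)}{2K}+CK\log^2n .
\]
Now sum over $a$. Since $f_0=0$ and $0\le|X\v|^2-f_K(X)^2\le2^{2-K}\le4/T$, we get $|S-V|\le(S+V)/2+CL$. Both claims follow. \qed

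\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
For $N\in\{m,n\}$ and $a=\lceil r/4\rceil$, let $Q_N$ be the Jackson kernel, that is, the probability distribution on $\Z_N$ proportional to $(\sin(\pi ad/N)/\sin(\pi d/N))^4$. Its frequencies satisfy $|\theta|\le2(a-1)<r/2$, so there are at most $r$ of them. For $|d|\le N/2$ we have $Q_N(d)\lesssim\frac aN\min(1,(N/(a|d|))^4)$. Hence $\sum_d|d|Q_N(d)\lesssim N/r$.

\emph{(a)} Let $\phi(j)=e(\ell(t_j/n-j/m))$, which is $m$-periodic. Read from a uniformly chosen sample, the cyclic gaps of $\Omega$ form a uniform composition of $n$ into $m$ parts. By (F2) with $(M,N)=(m-1,n-1)$, a sum of $d$ consecutive parts has mean $dn/m$ and variance at most $dn^2/m^2$. Thus $\E\|\Delta_d\phi\|_2^2/m\le4\pi^2\ell^2|d|/m^2$ for $|d|\le m/2$. Jensen's inequality gives
\begin{equation}\label{eq:jackson}
\frac1m\E\|\phi-Q_m*\phi\|_2^2\lesssim\frac{\ell^2}{mr}.
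\end{equation}
Let $\z$ be the coefficient vector of $e(\ell j/m)(Q_m*\phi)(j)$. It is $r$-sparse, and the left side of \eqref{eq:jackson} equals $\E\|\A\e_\ell-\H\z\|_2^2$.

Next let $\psi(t)=e(\ell(\nu(t)/m-t/n))$, and let $\x$ be the coefficient vector of $e(\ell t/n)(Q_n*\psi)(t)$. Given $t\in\Omega$ and $|d|\le n/2$, the count $\nu(t+d)-\nu(t)$ is hypergeometric up to a sign and a shift by one. Its mean is $pd+O(1)$ and its variance is at most $p|d|$. Therefore
\[
\E\|\A\x-\H\e_\ell\|_2^2=\frac1m\E\sum_{j\in[m]}|(\psi-Q_n*\psi)(t_j)|^2\lesssim\sum_dQ_n(d)\frac{\ell^2(1+p|d|)}{m^2}\lesssim\frac{\ell^2}{mr}.
\]

\emph{(b)} Take $\ell=1$ and let $\b=\H^*\A\e_1$, a unit vector. Its entry $b_{1+\theta}$, with the index read modulo $m$, is the $\theta$-th Fourier coefficient of $\phi$. By \eqref{eq:jackson}, $\E\sum_{|\theta|\ge r/2}|b_{1+\theta}|^2\lesssim1/(mr)$. Cauchy--Schwarz on the dyadic ranges $r/2\le|\theta|<r$ shows that $\b'=\b-b_1\e_1$ satisfies $\E\|\b'\|_1\lesssim\log m/\sqrt m$.

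With the stated probability $\|\b'\|_1\le1/2$, and then $|b_1|>1/2$. The pairs $(\e_1,-b_1\e_1)$ and $(0,\b')$ produce the same data, and the second has a smaller objective in \eqref{eq:pen} for every $\lambda>0$. \qed

\section{Proofs of Theorems \ref{thm:jumps} and \ref{thm:stable}}\label{app:jumps}
For a power of two $d\le\sqrt m$, cut $[m]$ into consecutive \emph{$d$-blocks} of length $8d^2$, the last possibly shorter. For a $d$-block $J$, let $\rho_J$ be the $l_2$ norm of $\Delta_dh$ on $J$.

\begin{lemma}\label{lem:blocks}
For arbitrary $\G$ and $\H$, with high probability, all $r\ge1$, all $r$-sparse $\v$ and all such $d$ satisfy
\begin{equation}\label{eq:blocks}
\sum_{d\text{-blocks }J}\min(1,\rho_J^2)\lesssim\sum_{j\in[m]}\min(1,|u(j)|^2)+r\log n .
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1. One block.} Fix $\v$ and $d$, and work in the Bernoulli model. Let $J$ be a block with a predecessor and a full-length successor. All but three blocks are of this kind. Let $j_0=\min J$, and let $J^+$ be the union of $J$ and its successor. Condition on the $t_j$ with $j<j_0-8d^2$.

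The conditional variance of $t_{j_0}$ is at least $4d^2/p^2$. By (F1), its masses are at most $p/(2d)$. Shifting a unimodal law by one changes it in total variation by its largest mass. Now $t_{j_0+d}$ is $t_{j_0}$ plus an independent nonnegative shift of mean $d/p$, so these two variables have laws at distance at most $1/2$. The later gaps are independent and identically distributed. Hence the laws of the vectors $(t_j)_{j\in J}$ and $(t_{j+d})_{j\in J}$ are also at distance at most $1/2$.

For $a\in\{0,d\}$, let $\mathcal S_a$ be the set of integer sequences $(\xi_j)_{j\in J}$ with
\[
\sum_{j\in J}|g(\xi_j)+h(j+a)|^2<\rho_J^2/4 .
\]
The two sets are disjoint, by the triangle inequality. If $\sum_{j\in J^+}|u(j)|^2<\rho_J^2/4$, then $(t_j)_{j\in J}\in\mathcal S_0$ and $(t_{j+d})_{j\in J}\in\mathcal S_d$. The probabilities of these two events sum to at most $3/2$, so they hold together with probability at most $3/4$.

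Put $\alpha_J=\min(1,\rho_J^2)$ and $Y_J=\sum_{j\in J^+}\min(1,|u(j)|^2)$. We have shown that $Y_J\ge\alpha_J/4$ with conditional probability at least $1/4$. The conditional expectation of $\exp(-Y_J)$ is therefore at most $1-\frac14(1-\exp(-\alpha_J/4))\le\exp(-\alpha_J/32)$.

\emph{Step 2. All blocks.} Take every third block. The sets $J^+$ are then disjoint, and each $Y_J$ is determined by the variables on which we condition for the next block. Thus $\E\exp\sum_J(\alpha_J/32-Y_J)\le1$ along each of the three classes. For $\tau\ge1$, Markov's inequality gives
\begin{equation}\label{eq:fixed}
\sum_J\alpha_J\lesssim\sum_{j\in[m]}\min(1,|u(j)|^2)+\tau
\end{equation}
with probability at least $1-3\exp(-\tau)$.

\emph{Step 3. All sparse vectors.} Fix a support of size $r\le n+m$, and identify the vectors on it with $\mathbb R^{2r}$. Consider the linear forms $g(t)+h(j)$ and $h(j)-h(j')$, where $t\in[n]$ and $j,j'\in[m]$. Setting their real and imaginary parts equal to the multiples of $1/n$ in $[-1,1]$ defines $P\le6n^3$ hyperplanes. These cut $\mathbb R^{2r}$ into at most $(2P+1)^{2r}$ faces. Choose a representative in each face.

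For each of the forms $f$, the quantity $\min(1,|f|^2)$ varies by at most $4/n$ on a face. Moreover $\alpha_J=\min(1,\sum_{j\in J}\min(1,|\Delta_dh(j)|^2))$. So each of the two sums in \eqref{eq:fixed} varies by at most $2$ on a face, whatever the sample. Over all supports there are at most $n^{Cr}$ representatives. Take $\tau=C'r\log n$ and a union bound over the representatives, $r$ and $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jumps}]
For (a), apply \eqref{eq:blocks} with $d=1$ to $\kappa\v$, and let $\kappa\to\infty$.

For (b), put $\Lambda=r\log n$. If $\eta=0$ or $\Lambda>m$, take $\bar h=h$. Otherwise rescale $\v$ so that $\eta^2=\Lambda$. The right side of \eqref{eq:blocks} is then at most $2\Lambda$. Let $2^I$ be the largest power of two not exceeding $\sqrt{m/\Lambda}$. For $0\le i\le I$, define the moving averages
\[
h_i(j)=2^{-i}\sum_{0\le a<2^i}h(j+a).
\]
Then $\Delta h_i=2^{-i}\Delta_{2^i}h$. By Cauchy--Schwarz, the $l_1$ norm of $\Delta h_i$ on a $2^i$-block $J$ is at most $\sqrt8\rho_J$.

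Call a block \emph{heavy} if $\rho_J>1$, and \emph{light} otherwise. By \eqref{eq:blocks}, at each scale there are at most $C\Lambda$ heavy blocks, and the light blocks satisfy $\sum\rho_J^2\le C\Lambda$. Let $B_i$ be the $l_1$ norm of $\Delta h_i$ on the union of the heavy $2^i$-blocks. At the finest scale, $B_0\lesssim\sqrt\Lambda\,\|\Delta h\|_2\le\Lambda$. To pass to the next scale, use
\[
\Delta h_{i+1}(j)=\tfrac12\big(\Delta h_i(j)+\Delta h_i(j+2^i)\big).
\]
The union of the heavy $2^{i+1}$-blocks meets at most $C\Lambda$ of the $2^i$-blocks, and so does its cyclic shift by $2^i$. On either set, the heavy $2^i$-blocks contribute at most $B_i$ in total, and each light one contributes at most $\sqrt8$. Hence $B_{i+1}\le B_i+C\Lambda$, and so $B_i\lesssim\Lambda\log n$.

There are at most $2m4^{-i}$ blocks at scale $2^i$. Cauchy--Schwarz over the light ones gives
\[
\|\Delta h_i\|_1\lesssim\Lambda\log n+2^{-i}\sqrt{m\Lambda}.
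\]
Take $\bar h=h_I$. Then $\|\Delta\bar h\|_1\lesssim\Lambda\log n=\eta\sqrt r\log^{3/2}n$. Since $h_{i+1}-h_i=\frac12\Delta_{2^i}h_i$, we also have
\[
\|h-\bar h\|_1\le\sum_{i<I}2^{i-1}\|\Delta h_i\|_1\lesssim\sqrt{m\Lambda}\log n=\eta\sqrt m\log n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Assume \eqref{eq:main}, \eqref{eq:upper} and the conclusion of Theorem \ref{thm:jumps}. By (F3), we may also assume that the longest cyclic gap $D$ of $\Omega$ satisfies $pD\lesssim\log n$.

Put $\delta=\|\TT\v\|_2$. Since $\v$ is $r$-sparse, \eqref{eq:main} gives $\|\W\v\|_2\lesssim\delta$. Hence $\eta\lesssim\sqrt m\,\delta$, and Theorem \ref{thm:jumps}(b) yields
\begin{equation}\label{eq:bv}
\|h-\bar h\|_1\lesssim m\delta\log n,\qquad\|\Delta\bar h\|_1\lesssim\delta\sqrt{mr}\log^{3/2}n .
\end{equation}
Summation by parts shows that the $\ell$-th Fourier coefficient of a function $f$ on $\Z_N$ has modulus at most $\|\Delta f\|_1/(4|\ell|)$, for $0<|\ell|\le N/2$. Thus $|z_\ell|\le\|h-\bar h\|_1/m+\|\Delta\bar h\|_1/(4|\ell|)$, which proves the bound on $z_\ell$.

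Split $\x=\x'+\x''$, where $\x'$ carries the frequencies $|\ell|<m$. Then $\|\x''\|_2\le\|\W\v\|_2\lesssim\delta$, which settles the frequencies $|\ell|\ge m$. Also $\|\A\x''\|_2\lesssim\delta$ by \eqref{eq:upper}. The functions $g'$ and $u'$ attached to $(\x',\z)$ therefore satisfy
\[
\|u'\|_1\lesssim m\delta,\qquad\|\Delta g'\|_1\le2\pi m\|\W\v\|_2\lesssim m\delta .
\]
The first sample at or after $t$ is $t_{\nu(t)}$, and
\[
g'(t)+\bar h(\nu(t))=\big(g'(t)-g'(t_{\nu(t)})\big)+u'(\nu(t))-(h-\bar h)(\nu(t)).
\]
Sum the moduli over $t\in[n]$. Each increment of $g'$ and each index modulo $m$ is used at most $D$ times, so
\[
\frac1n\|g'+\bar h\circ\nu\|_1\le\frac Dn\big(\|\Delta g'\|_1+\|u'\|_1+\|h-\bar h\|_1\big)\lesssim\delta\log^2n .
\]
Finally, $\|\Delta(\bar h\circ\nu)\|_1=\|\Delta\bar h\|_1$. Hence $|x_\ell|\le C\delta\log^2n+\|\Delta\bar h\|_1/(4|\ell|)$ for $0<|\ell|<m$, and \eqref{eq:bv} completes the proof.
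\end{proof}

\section{Proof of Theorem \ref{thm:had}}\label{app:had}
\begin{proof}[Proof of (b)]
Label each $i\in\Z_s$ with the residue of $\nu(in/s)$ modulo $m/k$. At most $m/k$ indices have a label that occurs only once. Rotating $\Omega$ by $n/s$ preserves its law, shifts the indices cyclically and adds a constant to all labels. So the label of $0$ occurs only once with probability at most $m/(sk)$.

Otherwise there is a multiple $t$ of $n/s$, with $0<t<n$, such that $m/k$ divides $\nu(t)$. Let $g=\mathbf 1_{[0,t)}-t/n$ and $h=t/n-\mathbf 1_{[0,\nu(t))}$. Then $u=0$, and $g$ is nonzero with mean zero. The function $g$ is constant on the dyadic intervals of length $n/s$, so it is a combination of the $s$ functions $\chi_\ell$ with $\ell$ divisible by $n/s$. In the same way, $h$ has at most $k$ terms.
\end{proof}

\begin{proof}[Proof of (a)]
We show that every sparse solution consists of coarse step functions, and then that their jumps are unlikely to align. We may assume $sk\le c_0m/L^2$ for a small constant $c_0$, since otherwise the claim is empty. Throughout, $(\x,\z)$ is any solution with the stated sparsity. None of the events used below depends on it.

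The \emph{cells} are now the intervals $I_i=[iq,(i+1)q)$ with $q=4/p$. In the Bernoulli model, a cell contains exactly $0$, $1$ or $2$ points with probability at least $c$ each. Let $\x'$ be the part of $\x$ on indices not divisible by $q$. Its function $g'$ is $g$ minus its averages over the cells. Let $\z'$ be the part of $\z$ on odd indices.

\emph{Level} $a$ of $[n]$ or $[m]$ consists of the points $t=2^{a+1}y+2^a$. A function $f$ \emph{jumps} at $t$ if $f(t)\ne f(t-1)$. On a level, the lowest $a+1$ digits of $t$ and of $t-1$ are fixed, and the remaining digits are those of $y$. Hence, if $f$ is a Walsh sum with $r$ terms, then $f(t)-f(t-1)$ is a Walsh sum in $y$ with at most $r$ terms.

We use the following consequence of Lemma \ref{lem:adapted}. Let $N\le n$ be a power of two, and let $(\mathcal E_y)_{y\in[N]}$ be adapted events with conditional probabilities at least $c$. With high probability, every $r$-term Walsh sum $\varphi$ on $[N]$ with $N\ge C_1Lr$ satisfies
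\begin{equation}\label{eq:walsh}
\|\varphi\|_2^2\lesssim\sum_y\mathbf 1_{\mathcal E_y}|\varphi(y)|^2 .
\end{equation}
Indeed, the rows $\mathbf 1_{\mathcal E_y}(\chi_\ell(y))_\ell$ have $V\ge c\|\varphi\|_2^2$, while the squared $l_1$ norm of the coefficients is at most $r\|\varphi\|_2^2/N$.

Let $s'$ and $k'$ be the least powers of two with $s'\ge C_1Ls$ and $k'\ge C_1Lk$. Both are at most $m/(20L)$ if $c_0$ is small. A level of $[m]$ has at least $k'$ points exactly when its points are not multiples of $m/k'$. The same holds for $[n]$ and $s'$.

\emph{Step 1. Fine jumps of $h$.} Fix a level of $[m]$ with at least $k'$ points. For $j$ in it, consider the event that $t_{j-1}$ and $t_j$ lie in the same cell. Given the samples up to $t_{j-2}$, its probability is at least $c$: it suffices that the rest of the current cell is empty and the next cell has two points. On this event, $h(j)-h(j-1)=g'(t_{j-1})-g'(t_j)$. By \eqref{eq:walsh} and \eqref{eq:upper},
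\begin{equation}\label{eq:hlevel}
\sum_{j\text{ in the level}}|h(j)-h(j-1)|^2\lesssim\sum_{j\in[m]}|g'(t_j)|^2\lesssim m\|\x'\|_2^2 .
\end{equation}
For level $0$ the left side is $2m\|\z'\|_2^2$. Thus $\|\z'\|_2\lesssim\|\x'\|_2$.

\emph{Step 2. The function $g$ is constant on cells.} If $\nu(iq)$ is even and the selected points of $I_i$ are exactly $t<t'$, define a row by
\[
X_i(\x',\z')=g'(t')-g'(t)+\Delta h(\nu(iq)).
\]
Otherwise let $X_i=0$. At even points $\Delta h$ depends only on $\z'$, so the row is well defined, with entries bounded by $2$. Apply Lemma \ref{lem:adapted} separately to the even and the odd $i<m/4$, revealing $I_{i-1}$ together with $I_i$. The cell $I_{i-1}$ makes $\nu(iq)$ even with conditional probability at least $c$, and $\nu(0)=0$. By Lemma \ref{lem:triple}, the two sums $V$ total at least
\[
c\sum_i\Gamma_{I_i}(g')\gtrsim\|g'\|_2^2/q=m\|\x'\|_2^2/4 .
\]
For our solution both sums $S$ vanish, because each nonzero row evaluates to an increment of $u$. Hence $m\|\x'\|_2^2\lesssim L(s+k)(\|\x'\|_2^2+\|\z'\|_2^2)$. Together with Step 1, this forces $\x'=0$. By \eqref{eq:hlevel}, $h$ now jumps only at multiples of $m/k'$, and in particular at no odd point.

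\emph{Step 3. Fine jumps of $g$.} By Step 2, $g$ jumps only at multiples of $q$. Fix a level $a$ of $[n]$ with $q\le2^a<n/s'$. For $t$ in it, consider the event that both cells $[t-q,t)$ and $[t,t+q)$ are nonempty and $\nu(t)$ is odd. These pairs of cells are disjoint along the level. Given the selections before $t-q$, the event has probability at least $c$. On it, with $j=\nu(t)$,
\[
g(t)-g(t-1)=g(t_j)-g(t_{j-1})=h(j-1)-h(j)=0 .
\]
By \eqref{eq:walsh}, $g$ has no jump on this level. So $g$ jumps only at multiples of $n/s'$.

\emph{Step 4. Coarse jumps.} By (F3), with high probability $\Omega$ meets every dyadic interval of length $n/s'$. A jump of $g$ at $t\in(0,n)$ then forces a jump of $h$ at $\nu(t)\in(0,m)$. Let $Z$ count the pairs $(t,j)\in(0,n)\times(0,m)$ such that $n/s'$ divides $t$, $m/k'$ divides $j$, and $\nu(t)=j$. If $Z=0$, then $g$ is constant and $(\x,\z)$ is a multiple of $(\e_0,-\e_0)$.

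It remains to bound $\E Z$. A unimodal law gives the multiples of $b$ a total mass of at most $1/b$ plus twice its largest mass. For $t=in/s'$, the count $\nu(t)$ is hypergeometric with variance at least $m\,i(s'-i)/(2s'^2)$. By (F1),
\[
\E Z\le\sum_{0<i<s'}\Big(\frac{k'}m+\frac{Cs'}{\sqrt{m\,i(s'-i)}}\Big)\le\frac{s'k'}m+\frac{Cs'}{\sqrt m}.
\]
Alternatively, fix $j$. As a function of $t$,
\[
\P(\nu(t)=j)=\binom tj\binom{n-t}{m-j}\Big/\binom nm
\]
is $\frac{n+1}{m+1}$ times the mass function of the $(j+1)$-th smallest element of a uniform $(m+1)$-subset of $\{0,\dots,n\}$. By (F2), that law is log-concave with variance at least $c\,j(m-j)n^2/m^3$. The sum over the multiples $t$ of $n/s'$ is therefore at most $s'/m+C\sqrt{m/(j(m-j))}$. Summing over $j$ gives $\E Z\le s'k'/m+Ck'/\sqrt m$.

Since $\min(s',k')\le\sqrt{s'k'}$, the better of the two bounds yields $\P(Z>0)\lesssim L\sqrt{sk/m}$. This also absorbs the failure probabilities of the earlier events.
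\end{proof}

\end{document}
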